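# Multinomial Goodness-of-Fit Based on $U$-Statistics of Any Order: The Trade-off Between Order and Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic $U$-statistics give minimax rate optimal multinomial goodness-of-fit tests when the error probabilities are fixed. We determine how far this optimality extends when they are small. Consider $d$ bins, $\ell_1$ separation $\epsilon\le1/2$, and a common bound $\delta\le1/4$ on both errors. Among tests that threshold a $U$-statistic of order $k\ge2$ with an arbitrary kernel, the best sample size for the worst null is of order
$$\frac{\sqrt{d\log(1/\delta)}}{\epsilon^2}+\frac{\sqrt d\,\log(1/\delta)}{k\,\epsilon\log d},$$
provided that $\log(1/\delta)\le d^{1-\gamma}$ for a fixed $\gamma>0$. In this range, minimax rate optimality is therefore possible if and only if $k\gtrsim\epsilon\sqrt{\log(1/\delta)}/\log d$. We also obtain the sample size, up to universal constants, for all smaller $\delta$. It is attained by a polynomial version of the Huber statistic. For quadratic $U$-statistics with a positive semidefinite weight matrix, we find the optimal dependence on the two errors separately and show that the mixture weight attains it.

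## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from an unknown probability vector $\pi$ on $\{1,\dots,d\}$, and let $Y_j=\sum_{i=1}^nI(X_i=j)$ be the bin counts. For a known $\pi_0$, we test
$$H_0:\pi=\pi_0\quad\text{versus}\quad H_1:\|\pi-\pi_0\|_1\ge\epsilon.\tag{1}$$
We call a test *successful* if its size is at most $\alpha$ and its type II error is at most $\zeta$ at every point of $H_1$. Throughout the paper,
$$d\ge2,\qquad k\ge2,\qquad0<\epsilon\le1/2,\qquad0<\alpha,\zeta\le1/4.$$
We write $L_\alpha=\log(1/\alpha)$, $L_\zeta=\log(1/\zeta)$, $L=\max\{L_\alpha,L_\zeta\}$ and $\pi_{\rm unif}=(1/d,\dots,1/d)$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

Kim (2018) proposed replacing Pearson's chi-squared statistic by a member of the family
$$U_A=\binom n2^{-1}\sum_{i<i'}(\mathbf e_{X_i}-\pi_0)^\top A\,(\mathbf e_{X_{i'}}-\pi_0),\tag{2}$$
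where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis and $A$ is positive definite. The main example is $U_{\rm mix}$, whose weight matrix is diagonal with entries $2/(\pi_{0,j}+1/d)$. By Theorem 4.1 of that paper, $U_{\rm mix}$ gives a successful test once $n\ge C\sqrt d\,\epsilon^{-2}(\alpha^{-1/2}+\zeta^{-1})$. This is the minimax rate for fixed $\alpha$ and $\zeta$. For general errors, the minimax sample size is of order
$$N_\infty=\frac{\sqrt{dL}+L}{\epsilon^2}\tag{3}$$
(Diakonikolas et al., 2018; Kim, 2026).

One could try to close this gap by calibrating $U_{\rm mix}$ more carefully, by changing $A$, or by passing to kernels of higher order. We quantify what each of these steps can achieve. Define
$$\ell_1=\log(e+\epsilon^2d),\qquad\omega=\frac{\epsilon^2d}{k^2\ell_1},\qquad\ell_2=\log(e+\omega),\qquad\rho_k=\frac{\epsilon\sqrt d}{k\sqrt{\ell_1\ell_2}},\tag{4}$$
and
$$N_k=N_\infty+\frac{\rho_kL_\alpha}{\epsilon^2}=\frac{\sqrt{dL}+L}{\epsilon^2}+\frac{\sqrt d\,L_\alpha}{k\epsilon\sqrt{\ell_1\ell_2}}.\tag{5}$$

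**Main results.**

1. *A $U$-statistic attaining $N_k$ (Section 2).* For every $\pi_0$ we construct a $U$-statistic of order at most $k$ whose test is successful when $n\ge CN_k$. For $k=2$ it is a multiple of $U_{\rm mix}$.
2. *Lower bound for arbitrary kernels (Section 3.1).* Suppose that the null is uniform and $\zeta\le\max\{\alpha,d^{-3k}\}$, as happens when $\alpha=\zeta$. Then every successful test that thresholds a $U$-statistic of order at most $k$ needs $n\ge cN_k$.
3. *Lower bound for $U_A$ at any power (Section 3.2).* For the family (2) and the uniform null, the bound $n\ge cN_2$ holds for all $\alpha,\zeta\le1/4$.

**Related work.** The rate (3) is due to Diakonikolas et al. (2018) for equal errors and to Kim (2026) for unequal errors. The preprint *Tilt and Hide* (2026) treats individual nulls at every confidence level. These results do not restrict the form of the test.

The closest earlier results concern one statistic, the collision count. Under the uniform null it is equivalent both to Pearson's statistic and to $U_I$. Huang and Meyn (2013) show that its generalized error exponent is zero in sparse tables. An example of Peebles, presented by Gupta and Price (2022), shows that it is suboptimal for $n\asymp d$ and small errors. The cause is a single overfull bin, and we use the same mechanism in one case of Theorem 3.2. Skorski (2020) proves tail bounds for the collision count. Gupta and Price (2022) repair its tails by replacing the square with the Huber loss, and our statistic is a polynomial analogue of theirs. These works leave open whether another kernel, for instance one that subtracts triple collisions, can remove the loss.

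Our lower bound also borrows several techniques. Priors with matching moments are standard in functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Divided differences on square nodes come from Špalek (2008). Bun et al. (2020) use the decay of their weights to determine, up to logarithmic factors, the approximate degree of the distance from uniformity. Bun and Thaler (2021) use related constructions for threshold degree. Kunisky et al. (2019) use hypercontractivity to analyze thresholded polynomials with small error. To avoid logarithmic losses, we work with a prior that is conditionally log-concave.

**Outline.** Section 2 constructs the statistic and gives its guarantee. Section 3 contains the lower bounds. Section 4 combines them to find the order needed for minimax optimality, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 A Huber-type Statistic based on the $U$-statistic

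A $U$-statistic of order $k\le n$ is the average of a symmetric kernel $h(X_{i_1},\dots,X_{i_k})$ over all $k$-subsets of the sample. For multinomial data it is convenient to work with the counts instead.

**Lemma 2.1.** *Every polynomial of total degree at most $k$ in $Y_1,\dots,Y_d$ is a $U$-statistic of order $\min\{k,n\}$.*

We look for a convex polynomial that is quadratic up to a level $r$ and then grows only linearly for as long as possible. Let $q=\lfloor k/2\rfloor$, let $\mathsf T_q$ be the Chebyshev polynomial of the first kind, and set
$$K(y)=\left[\frac r{2y}\left\{1-\mathsf T_q\Big(1-\frac{2y}{q^2r}\Big)\right\}\right]^2.\tag{6}$$
This is Jackson's kernel after a change of variable. It will be the second difference of the loss.

**Lemma 2.2.** *$K$ is a nonnegative polynomial of degree $2q-2$. It satisfies $K(y)\ge1/7$ on $[0,r]$ and $K(y)\le\min\{1,r^2/y^2\}$ on $[0,q^2r]$.*

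Put $\lambda=n/d$ and $s_j=1+d\pi_{0,j}$. Let $r$ be the smallest number such that
$$r\ge250(1+\lambda)\qquad\text{and}\qquad q^2r\log\frac{q^2r}{e\lambda}\ge\log\frac{2d}\alpha.\tag{7}$$
Write $\Delta g(y)=g(y+1)-g(y)$ and $\kappa_j(y)=\min\{K(y/s_j),1\}/s_j$. Let $g_j$ be the unique function on the nonnegative integers with
$$\Delta^2g_j=\kappa_j,\qquad\mathbb E\,\Delta g_j\big(\mathrm{Bin}(n-1,\pi_{0,j})\big)=0,\qquad\mathbb E\,g_j\big(\mathrm{Bin}(n,\pi_{0,j})\big)=0.\tag{8}$$
Let $f_j$ be the polynomial of degree $2q$ that agrees with $g_j$ at $0$ and $1$ and has $\Delta^2f_j(y)=K(y/s_j)/s_j$. Our statistic is
$$T_k=\sum_{j=1}^df_j(Y_j).\tag{9}$$
By Lemma 2.1 it is a $U$-statistic of order at most $k$. Let $t_\alpha$ be the smallest $t$ with $\mathbb P_{\pi_0}(T_k>t)\le\alpha$. Neither $T_k$ nor $t_\alpha$ depends on $\epsilon$ or $\zeta$.

**Remark 2.1.** For $k=2$ we have $K\equiv1$, so that
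$$f_j(y)=\frac1{s_j}\left\{\binom y2-(n-1)\pi_{0,j}\,y+\binom n2\pi_{0,j}^2\right\},\qquad T_2=\frac1{2d}\binom n2U_{\rm mix}.$$

**Theorem 2.1 (Upper bound).** *There is a universal constant $C$ such that, for every $\pi_0$ and every $n\ge CN_k$, the test $I(T_k>t_\alpha)$ is successful.*

## 3 Lower Bounds

In this section the null is uniform. The statistic and its threshold may depend on all of $n,d,\epsilon,\alpha,\zeta$.

### 3.1 Arbitrary kernels

We say that a statistic has *order at most $k$* if it is a sum of real functions, each depending on at most $k$ of the observations. This covers complete and incomplete $U$-statistics as well as $V$-statistics. The functions need not treat the bins symmetrically.

**Theorem 3.1 (Lower bound for order $k$).** *Let $\pi_0=\pi_{\rm unif}$ and $\zeta\le\max\{\alpha,d^{-3k}\}$. If $U$ has order at most $k$ and $I(U>t)$ is successful for some $t$, then $n\ge cN_k$ for a universal constant $c$.*

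The proof reduces the problem to one about the polynomial $\pi\mapsto\mathbb E_\pi U-t$. When the errors are small, this polynomial must be positive at alternatives whose entries are not too small. By a change of measure, it must also be nonpositive at certain distributions within Kullback–Leibler divergence $cL_\alpha/n$ of the null. The next result limits the ability of a polynomial to separate these two sets.

**Proposition 3.1 (Polynomial separation).** *There are universal constants $M_0$ and $C_0$ with the following property. Suppose that $\rho_k\ge M_0$, and let*
$$\begin{aligned}\mathcal Z_1&=\Big\{z\in[1/4,\,1+\epsilon^2d]^d:\ \big\|z/\|z\|_1-\pi_{\rm unif}\big\|_1\ge\epsilon\Big\},\\ \mathcal Z_0&=\Big\{z\in[1,\,1+\epsilon^2d]^d:\ \frac1d\sum_{j=1}^dz_j\log z_j\le\frac{C_0\epsilon^2}{\rho_k}\Big\}.\end{aligned}$$
*Then no polynomial of total degree at most $k$ is positive on $\mathcal Z_1$ and nonpositive on $\mathcal Z_0$.*

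### 3.2 Quadratic $U$-statistics at any power

For the family (2), the condition on $\zeta$ can be dropped.

**Theorem 3.2 (Lower bound for $U_A$).** *Let $\pi_0=\pi_{\rm unif}$ and let $A$ be any symmetric positive semidefinite matrix. If $I(U_A>t)$ is successful for some $t$, then $n\ge cN_2$ for a universal constant $c$.*

## 4 Minimax Optimality

Let $n_k^*$ be the smallest $n$ for which every $\pi_0$ admits a successful test $I(U>t)$, where $U$ is a $U$-statistic of order at most $k$.

**Corollary 4.1 (Order versus confidence).** *If $\zeta\le\max\{\alpha,d^{-3k}\}$, then $n_k^*\asymp N_k$ with universal constants. If $\alpha=\zeta$ and $L\le d^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, then, with constants depending only on $\gamma$,*
$$n_k^*\asymp\frac{\sqrt{dL}}{\epsilon^2}\left(1+\frac{\epsilon\sqrt L}{k\log d}\right).$$
*In the latter range, $n_k^*=O(N_\infty)$ if and only if $\epsilon\sqrt L/\log d=O(k)$.*

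**Corollary 4.2 (The best weight matrix).** *For all $\alpha,\zeta\le1/4$, the smallest $n$ for which every $\pi_0$ admits a successful test $I(U_A>t)$ with $A$ positive semidefinite is of order*
$$\frac{\sqrt{dL}+L}{\epsilon^2}+\frac{\sqrt d\,\log(1/\alpha)}{\epsilon\log(e+\epsilon^2d)}.$$
*The test that compares $U_{\rm mix}$ with its exact null quantile attains this order.*

**Example 4.1 (Polynomially small levels).** Let $\epsilon=1/2$ and $\alpha=d^{-a}$ for a fixed $a>0$. The last term in Corollary 4.2 is then $O(\sqrt d)$. Hence the exactly calibrated $U_{\rm mix}$ is minimax rate optimal for every $\zeta\le1/4$, however small.

**Example 4.2 (A polynomial gap).** Let $\epsilon=1/2$ and $\alpha=\zeta=e^{-\sqrt d}$. The minimax sample size is of order $d^{3/4}$. For every fixed $k$, however, $n_k^*$ is of order $d/\log d$. The minimax rate is reached only when $k$ is at least of order $d^{1/4}/\log d$.

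## 5 Summary and Discussion

Corollary 4.2 settles, up to constants, how far the guarantee in Theorem 4.1 of Kim (2018) can be improved within the family $U_A$. Exact calibration makes the dependence on the type II error optimal. The level carries an additional cost that no positive semidefinite weight matrix removes. When $\zeta\le\max\{\alpha,d^{-3k}\}$, the best kernel of order $k$ divides this cost by $k$, up to the logarithm $\ell_2$ in (5).

We have not proved Theorem 3.1 for arbitrary kernels when $\zeta$ is fixed and only $\alpha$ is small. The lower bounds also do not cover rules that combine many $U$-statistics in a nonpolynomial way, such as a median over sample splits. We made no attempt to optimize the constants, including the one in (7).

## A Proofs

We write $\rho=\rho_k$, $D=\epsilon\sqrt d$ and $S=n^2\epsilon^2/d$. By (4), $\omega=\rho^2\ell_2$ and $D^2=k^2\omega\ell_1$. Applying $\log x\le\sqrt x$ to $\ell_2$ and $\ell_1$ in these identities gives
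$$\sqrt{e+\omega}\le\rho^2+\sqrt e,\qquad\sqrt{e+D^2}\le k^2(e+\omega).\tag{10}$$
For $k=2$ it follows that $\ell_2\le\ell_1\le5\ell_2$, and hence
$$\rho_2\asymp D/\ell_1.\tag{11}$$
Falling factorials are denoted by $(y)_a=y(y-1)\cdots(y-a+1)$.

### A.1 Proof of Lemmas 2.1 and 2.2

Polynomials of degree at most $k$ are spanned by the products $\prod_j(Y_j)_{a_j}$ with $l=\sum_ja_j\le k$. Such a product counts the ordered $l$-tuples of distinct observations with prescribed values. It vanishes if $l>n$, and otherwise it is a $U$-statistic of order $l$. Averaging its kernel over $l$-subsets turns it into a $U$-statistic of order $\min\{k,n\}$. This proves Lemma 2.1.

Since $\mathsf T_q(1)=1$, the function $K$ is the square of a polynomial of degree $q-1$. For $y\in[0,q^2r]$, put $\theta=\arcsin\sqrt{y/(q^2r)}$. Then
$$K(y)=\Big(\frac{r\sin^2q\theta}{y}\Big)^2=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^4,$$
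which gives both upper bounds. If $y\le r$, then $q\theta\le q\arcsin(1/q)\le\arcsin1$. Therefore
$$\frac{\sin q\theta}{q\sin\theta}\ge\frac{\sin q\theta}{q\theta}\ge\frac1{\arcsin1}>0.63.$$
As $0.63^4>1/7$, Lemma 2.2 follows. ∎

### A.2 Proof of Theorem 2.1

Let $\lambda_j=n\pi_{0,j}$, $\mu_j=n\pi_j$, $\xi_j=|\mu_j-\lambda_j|$ and $b=r/\log(1+r/\lambda)$. Note that
$$s_j\ge1,\qquad\sum_js_j=2d,\qquad\lambda_j\le\lambda s_j,\qquad b\ge\lambda.$$
Comparing second differences shows that $f_j\ge g_j$ on the nonnegative integers, with equality for $y\le s_jq^2r$.

We use three concentration bounds. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Thus $\mathbb E\prod_jF_j(Y_j)\le\prod_j\mathbb EF_j(Y_j)$ whenever the $F_j\ge0$ are all nondecreasing or all nonincreasing. Let $Z_j\ge0$ be functions of $Y_j$ that are monotone in a common direction, and let $\theta>0$. Chernoff's method, with $e^{-u}\le1-u+u^2/2$ and $e^u\le1+u+u^2e^u/2$ for $u\ge0$, shows that each of
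$$\sum_j(Z_j-\mathbb EZ_j)\ge-\Big(2x\sum_j\mathbb EZ_j^2\Big)^{1/2},\tag{12}$$
$$\sum_j(Z_j-\mathbb EZ_j)\le\Big(2x\sum_j\mathbb E\big[Z_j^2e^{\theta Z_j}\big]\Big)^{1/2}+\frac{2x}\theta\tag{13}$$
holds with probability at least $1-e^{-x}$. For real $c_j$, Bernstein's inequality applied to $\sum_ic_{X_i}$ gives, with probability at least $1-2e^{-x}$,
$$\Big|\sum_jc_j(Y_j-\mu_j)\Big|\le C\Big(x\sum_jc_j^2\mu_j\Big)^{1/2}+Cx\max_j|c_j|.\tag{14}$$

Next we expand $g_j$ around $a_j=\lfloor\mu_j\rfloor$. With $c_j=\Delta g_j(a_j)$,
$$g_j(y)=g_j(a_j)+c_j(y-a_j)+B_j^+(y)+B_j^-(y),\tag{15}$$
where
$$B_j^+(y)=\sum_{z\ge a_j}(y-1-z)_+\,\kappa_j(z),\qquad B_j^-(y)=\sum_{0\le z<a_j}(z+1-y)_+\,\kappa_j(z).$$
Both functions are nonnegative, $B_j^+$ is nondecreasing and $B_j^-$ is nonincreasing. In both sums, the coefficient of $\kappa_j(z)$ is at most $|y-\mu_j|$.

**Lemma A.1.** *Under any $\pi$,*
$$B_j^+(y)+B_j^-(y)\le\frac{(y-\mu_j)^2}{s_j},\qquad\mathbb E\big[B_j^\pm(Y_j)^2\big]\le\frac{4\mu_j^2}{s_j^2},\qquad|c_j|\le\frac{3\sqrt{\lambda_j}+2\xi_j}{s_j}.$$

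*Proof.* Since $\kappa_j\le1/s_j$, we have $B_j^++B_j^-\le(y-a_j)(y-a_j-1)/(2s_j)$. For integer $y$ this is at most $(y-\mu_j)^2/s_j$.

If $\mu_j\ge1$, the second claim follows from $\mathbb E(Y_j-\mu_j)^4\le\mu_j+3\mu_j^2$. If $\mu_j<1$, then $a_j=0$, and it follows from
$$\mathbb E\binom{Y_j}2^2=\mathbb E\left[\binom{Y_j}2+6\binom{Y_j}3+6\binom{Y_j}4\right]\le2\mu_j^2.$$

Finally, let $Y'\sim\mathrm{Bin}(n-1,\pi_{0,j})$. By (8), $c_j=\mathbb E[\Delta g_j(a_j)-\Delta g_j(Y')]$. Hence
$$s_j|c_j|\le\mathbb E|Y'-a_j|\le\sqrt{\lambda_j}+\pi_{0,j}+\xi_j+\min\{1,\mu_j\}.$$
Now use $\pi_{0,j}\le\sqrt{\lambda_j}$ and $\min\{1,\mu_j\}\le\sqrt{\lambda_j}+\xi_j$. ∎

**Part (i): the critical value.** Take $\pi=\pi_0$. Bins with $\lambda_j=0$ contribute zero and can be ignored. Let $\mathcal E$ be the event that $Y_j\le s_jq^2r$ for all $j$. By the binomial Chernoff bound and (7),
$$\mathbb P(\mathcal E^c)\le\sum_j\Big(\frac{e\lambda}{q^2r}\Big)^{s_jq^2r}\le\frac\alpha2.$$
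Let $Z_j^\pm$ be $B_j^\pm(Y_j)$ with the defining sum restricted to $z\le s_jq^2r$. These variables keep their monotonicity in $Y_j$. They satisfy $Z_j^\pm\le B_j^\pm(Y_j)$, with equality on $\mathcal E$. Since $\mathbb Eg_j(Y_j)=0$, on $\mathcal E$ we have
$$T_k\le\sum_jc_j(Y_j-\lambda_j)+\sum_j(Z_j^+-\mathbb EZ_j^+)+\sum_j(Z_j^--\mathbb EZ_j^-).\tag{16}$$

Fix $j$, let $Z$ be either $Z_j^+$ or $Z_j^-$, and put $x=|Y_j-\lambda_j|$. Lemma 2.2 gives $\sum_{z\le s_jq^2r}\kappa_j(z)\le(1+2rs_j)/s_j\le3r$. Together with Lemma A.1, this yields $Z\le3x\min\{x/s_j,r\}$. Concavity and monotonicity of the logarithm give $\min\{u,r\}\le b\log(1+u/\lambda)$ for $u\ge0$. Therefore
$$Z\le3bJ,\qquad\text{where }J=x\log(1+x/\lambda_j).$$
Bennett's inequality gives $\mathbb P(J\ge u)\le2e^{-u/2}$, so $\mathbb Ee^{J/4}\le3$. Take $\theta=1/\{24(1+b)\}$, so that $\theta Z\le J/8$. We claim that
$$\mathbb E\big[Z^2e^{\theta Z}\big]\le C\lambda_j^2/s_j^2\le C\lambda^2.\tag{17}$$
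If $\lambda_j\ge1$, this follows from Cauchy–Schwarz, $Z\le x^2/s_j$ and $\mathbb Ex^8\le C\lambda_j^4$. If $\lambda_j<1$, then $Z=0$ when $Y_j\le1$, and $Z\le1/s_j$ when $Y_j=2$. Using $\mathbb P(Y_j=y)\le\lambda_j^y/y!$, we obtain
$$s_j^2\,\mathbb E\big[Z^2e^{\theta Z}\big]\le\frac{e\lambda_j^2}2+\sum_{y\ge3}y^4\Big(\frac{2y}{\lambda_j}\Big)^{y/8}\frac{\lambda_j^y}{y!}\le C\lambda_j^2,$$
because $7y/8\ge2$ for $y\ge3$. This proves (17).

Lemma A.1 also gives $\sum_jc_j^2\lambda_j\le9d\lambda^2$ and $|c_j|\le3\sqrt\lambda\le3(1+b)$. Apply (13) and (14) to (16), with total failure probability $\alpha/2$. We conclude that
$$t_\alpha\le C\big\{\lambda\sqrt{dL_\alpha}+(1+b)L_\alpha\big\}.\tag{18}$$

**Part (ii): the alternative.** Let $\|\pi-\pi_0\|_1\ge\epsilon$, and define
$$w_j=1+\lambda s_j,\qquad\psi_j=\frac{\xi_j\min\{\xi_j,w_j\}}{s_j},\qquad\Psi=\sum_j\psi_j.$$
Then $\lambda_j\le w_j\le(1+\lambda)s_j$ and $s_jr\ge250w_j$. We have $\sum_j\xi_j\ge n\epsilon$, and the bins with $\xi_j<\lambda\epsilon s_j/4$ contribute at most $n\epsilon/2$ to this sum. Every other bin has $\psi_j\ge\xi_j\lambda\epsilon/4$. Hence
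$$\Psi\ge S/8.\tag{19}$$
Call bin $j$ *heavy* if $\mu_j-\lambda_j\ge122w_j$, and *light* otherwise.

*Light bins.* Let $G(p)=\mathbb Eg_j(\mathrm{Bin}(n,p))$. By (8), $G(\pi_{0,j})=G'(\pi_{0,j})=0$. Moreover,
$$G''(p)=n(n-1)\,\mathbb E\kappa_j\big(\mathrm{Bin}(n-2,p)\big).$$
For $p$ between $\pi_{0,j}$ and $\pi_j$, this binomial has mean at most $123w_j\le s_jr/2$. Markov's inequality and Lemma 2.2 give $G''(p)\ge n(n-1)/(14s_j)$. By Taylor's theorem,
$$\mathbb Eg_j(Y_j)\ge\frac{\xi_j^2}{56s_j}\ge\frac{\psi_j}{56}.$$
A light bin has $\xi_j\le122w_j$, so $\xi_j^2/s_j\le122\psi_j$ and $\mu_j/s_j\le123(1+\lambda)$. Using also $\mu_j\le\lambda_j+\xi_j$, Lemma A.1 gives
$$|c_j|\le C(1+\lambda),\qquad c_j^2\mu_j+\mathbb E\big[B_j^\pm(Y_j)^2\big]\le C\big\{\lambda^2+(1+\lambda)\psi_j\big\}.\tag{20}$$

*Heavy bins.* Here we bound $g_j$ from below by a linear function. Use the expansion (15) that corresponds to $\pi_0$, and call its slope $c_j^0$ and its remainder $B_j^0$. Since the null mean of $g_j$ is zero,
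$$g_j(y)=c_j^0(y-\lambda_j)+B_j^0(y)-\mathbb E_{\pi_0}B_j^0(Y_j).$$
By Lemma A.1, $|c_j^0|\le2w_j/s_j$ and $\mathbb E_{\pi_0}B_j^0(Y_j)\le w_j/s_j$. Let $W=\lceil28w_j\rceil\le29w_j$. We have $\kappa_j(z)\ge1/(7s_j)$ for $\lfloor\lambda_j\rfloor\le z<\lfloor\lambda_j\rfloor+W$. Keeping only these terms gives $B_j^0(y)\ge W(y-\lambda_j-W)/(7s_j)$. Thus
$$g_j(y)\ge l_j(y):=\tilde c_j(y-\lambda_j)-\frac{122w_j^2}{s_j},\qquad\tilde c_j=c_j^0+\frac W{7s_j}\in\Big[\frac{2w_j}{s_j},\frac{7w_j}{s_j}\Big].$$
Since $\xi_j\ge122w_j$ and $\mu_j\le2\xi_j$,
$$\mathbb El_j(Y_j)\ge\psi_j,\qquad\tilde c_j\le7(1+\lambda),\qquad\tilde c_j^2\mu_j\le98(1+\lambda)\psi_j.\tag{21}$$

Now $T_k\ge\sum_{\rm light}g_j(Y_j)+\sum_{\rm heavy}l_j(Y_j)$, and the right side has mean at least $\Psi/56$. By (15), its centered version is a linear statistic plus the two centered sums of $B_j^\pm(Y_j)$ over the light bins. Apply (12) and (14), using (20) and (21). With probability at least $1-\zeta$,
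$$\begin{aligned}T_k&\ge\frac\Psi{56}-C\sqrt{L_\zeta\{d\lambda^2+(1+\lambda)\Psi\}}-C(1+\lambda)L_\zeta\\&\ge\frac\Psi{112}-C\big\{\lambda\sqrt{dL_\zeta}+(1+\lambda)L_\zeta\big\}.\end{aligned}$$
In view of (18) and (19), there is a universal $C_1\ge1$ such that the test is successful whenever
$$S>C_1\big\{\lambda\sqrt{dL}+(1+\lambda)L\big\}+C_1bL_\alpha.\tag{22}$$

**Part (iii): verification of (22).** Suppose that $n\ge2C_1MN_k$ with $M=500$. Then $S\ge2C_1M\lambda(\sqrt{dL}+L)$ and $S\ge(2C_1M)^2L$. So the first term on the right of (22) is less than $S/2$. Put $v=n\epsilon^2/(2C_1L_\alpha)$. Since $C_1\lambda vL_\alpha=S/2$, it remains to show that $b\le\lambda v$.

Let $r'=\lambda v\log v$. The function $u\mapsto u/\log(1+u/\lambda)$ is increasing, and its value at $r'$ is at most $\lambda v$. It therefore suffices to check that $r'$ satisfies (7). We have
$$v\ge M\big(1+\rho+\sqrt{d/L_\alpha}\big),\qquad\lambda v\ge\frac{v^2L_\alpha}{D^2}\ge M^2.$$
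These inequalities imply $r'\ge250(1+\lambda)$. Next,
$$Q:=q^2r'\log\frac{q^2r'}{e\lambda}\ge q^2\lambda v\,\log v\,\log(qv).$$
By (10) and $k\le3q$, we have $e+\omega\le v^4$ and $\sqrt{e+D^2}\le(qv)^6$. That is, $\ell_2\le4\log v$ and $\ell_1\le12\log(qv)$. Hence
$$Q\ge\frac{k^2v^2L_\alpha}{9D^2}\cdot\frac{\ell_1\ell_2}{48}=\frac{v^2L_\alpha}{432\rho^2}\ge2L_\alpha.$$
If $L_\alpha<\log(2d)$, then $v\ge M\sqrt{d/\log(2d)}\ge(2d)^{1/4}$, and so $Q\ge M^2\log v\ge2\log(2d)$. In either case $Q\ge L_\alpha+\log(2d)$, which is the second condition in (7). ∎

### A.3 The unrestricted lower bound

The next bound is known (Diakonikolas et al., 2018; Kim, 2026). We include the argument to cover our whole parameter range.

**Lemma A.2.** *If $\pi_0=\pi_{\rm unif}$, every successful test has $n\ge cN_\infty$.*

*Proof.* If two laws and an event $E$ satisfy $P(E)\le\delta\le1/4$ and $P'(E)\ge3/4$, the data processing inequality gives
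$$\mathrm{KL}(P'\|P)\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).\tag{23}$$
Following Paninski (2008), form $\lfloor d/2\rfloor$ pairs of bins and let $\epsilon'=\epsilon d/(2\lfloor d/2\rfloor)\le3\epsilon/2$. Give the two bins of each pair the probabilities $(1\pm\epsilon')/d$, in an independent random order. Every such vector lies in $H_1$.

The pair totals have the same law under this mixture as under the null. Given the totals, the likelihood ratio is a product of independent factors. For a pair with total $m$, the factor $\Lambda$ has null mean one and satisfies
$$\mathbb E\Lambda^2=\tfrac12\big\{(1+\epsilon'^2)^m+(1-\epsilon'^2)^m\big\},\qquad\Lambda\ge(1-\epsilon'^2)^{m/2}\ge e^{-m\epsilon'^2}.$$
So both $\mathbb E[\Lambda\log\Lambda]$ and $-\mathbb E\log\Lambda$ are at most $m\epsilon'^2$. If $m\epsilon'^2\le1$, both are also at most $C\,\mathrm{Var}(\Lambda)\le Cm(m-1)\epsilon'^4$. If $m\epsilon'^2>1$, then $m\epsilon'^2\le2m(m-1)\epsilon'^4$.

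Summing over pairs and averaging over the totals, the divergence between the mixture and the null, in either direction, is at most $C\min\{n\epsilon^2,n^2\epsilon^4/d\}$. By (23), this quantity is at least $L/4$. ∎

### A.4 Proof of Proposition 3.1

We build two product measures that no polynomial of degree $k$ can distinguish in expectation. They lie in $\mathcal Z_0$ and $\mathcal Z_1$ only with high probability, so we first give two lemmas that control the exceptional sets.

**Lemma A.3.** *Let $F$ be a real random variable.*

*(a) Suppose that $F$ is a sum of functions, each depending on at most $k$ of a finite collection of i.i.d. discrete variables whose atoms all have probability at least $p_*$. Then $\mathbb P(F\ge\mathbb EF)\ge\frac14(p_*/9)^k$.*

*(b) Suppose that $F$ is a polynomial of degree at most $k$ in a random vector with a log-concave density. Then $\mathbb P(F\ge\mathbb EF)\ge e^{-C_2k}$ for a universal constant $C_2$.*

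*The same bounds hold for $\mathbb P(F\le\mathbb EF)$.*

*Proof.* Let $W=F-\mathbb EF$, which we may assume is not almost surely zero. We have $\mathbb EW^4\le\Gamma(\mathbb EW^2)^2$, with $\Gamma=(9/p_*)^k$ in case (a) (O'Donnell, 2014, Theorem 10.21) and $\Gamma=C^k$ in case (b) (Carbery and Wright, 2001, Theorem 7). The inequalities of Hölder and Cauchy–Schwarz then give
$$\mathbb EW^2/\Gamma\le(\mathbb E|W|)^2=4(\mathbb EW_+)^2\le4\,\mathbb EW^2\,\mathbb P(W>0).$$
The same argument applies to $-W$. ∎

**Lemma A.4.** *Let $Q\sim\mathrm{Bin}(d',p')$ with $p'\le1/2$, and let $y_0\ge200d'p'$ be an integer. If a polynomial $F$ of degree at most $k$ is nonpositive at all integers in $[0,\min\{d',y_0+2k\}]$, then $\mathbb EF(Q)\le0$.*

*Proof.* We may assume that $d'>y_0+2k$. For an integer $u>2k$, Lagrange interpolation at $y_0,\dots,y_0+k$ gives
$$|F(y_0+u)|\le\sum_{i=0}^k\binom ui\binom{u-i-1}{k-i}|F(y_0+i)|\le3^u\sum_{i=0}^k|F(y_0+i)|.$$
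Let $P$ be the mass function of $Q$. For $y\ge y_0$ we have $P(y+1)\le P(y)/100$. Hence $P(y_0+u)\le10^{-u}P(y_0+i)$ for $0\le i\le k$. Since $\sum_{u\ge1}0.3^u<1$,
$$\sum_{u>2k}P(y_0+u)\,|F(y_0+u)|\le-\sum_{i=0}^kP(y_0+i)F(y_0+i).$$
All other terms of $\mathbb EF(Q)$ are nonpositive. ∎

For the rest of this subsection, assume that $\rho\ge M_0$ with $M_0$ large, and set
$$a=\frac{3\epsilon}2,\qquad r=\rho\ell_2,\qquad R=2rk^2,\qquad B=\lceil\log_2(4k)\rceil,\qquad\beta_m=2^mr\quad(0\le m\le B).$$
This $r$ replaces the one in (7). The definitions give
$$r\ge M_0,\qquad\log r\le\ell_2,\qquad R\le D^2,\qquad\beta_B\le8kr,\qquad\frac{D^2\ell_2}r=rk^2\ell_1=\frac{D^2}\rho.\tag{24}$$
Let $\eta_m$ be the probability measure on $[r,R]$ with density proportional to $e^{-x/\beta_m}$. Since $r/\beta_m\le1$ and $(R-r)/\beta_m\ge7/16$, its normalizing constant lies in $[\beta_m/8,\beta_m]$.

**Lemma A.5 (Matching moments).** *There is a universal constant $C_3$ such that the following holds with $p_m=C_3\epsilon^2r^{-2}2^{-3m/2}$ and $p=\sum_{m=0}^Bp_m\le1/100$. The probability measure*
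$$\nu_0=(1-p)\delta_0+\sum_{m=0}^Bp_m\eta_m$$
*has the same first $k$ moments as some probability measure $\nu_1$ on $\{-a,a\}\cup[r,R]$ with $\nu_1(\{-a\})\in[0.49,0.5]$.*

*Proof.* For $\tau\in[r,2r]$, let $y_i=\tau i^2$ for $1\le i\le k$, and define
$$\Pi(x)=\prod_{i=1}^k\Big(1-\frac x{y_i}\Big),\qquad W(x)=\frac{x(x^2-a^2)}{a^2}\,\Pi(x),\qquad\sigma_\tau=\sum_{x:\,W(x)=0}\frac{\delta_x}{W'(x)}.$$
The signed measure $\sigma_\tau$ is a multiple of a divided difference on $k+3$ points. It therefore integrates every polynomial of degree at most $k$ to zero. Its mass is $-1$ at $0$ and $1/\{2\Pi(\pm a)\}>0$ at $\pm a$. At the other nodes,
$$|y_i\Pi'(y_i)|=\prod_{l\ne i}\frac{|l^2-i^2|}{l^2}=\frac{(k-i)!\,(k+i)!}{2\,(k!)^2}=\frac12\prod_{l=1}^i\Big(1-\frac i{k+l}\Big)^{-1}\ge\frac12e^{i^2/(2k)}.$$
Since $y_i^2-a^2\ge y_i^2/2$, it follows that $|\sigma_\tau(\{y_i\})|\le9\epsilon^2r^{-2}i^{-4}e^{-i^2/(2k)}$.

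Let $\bar\sigma$ be the average of $\sigma_\tau$ over $\tau$ uniform on $[r,2r]$. On $[r,R]$ it has a density whose absolute value is at most
$$\sum_{i=1}^k\frac{9\epsilon^2}{r^2i^4}\cdot\frac{e^{-i^2/(2k)}}{ri^2}\,I(ri^2\le x\le2ri^2).\tag{25}$$
Put $m(i)=\lceil\log_2\min\{i^2,4k\}\rceil$. Then $\beta_{m(i)}\le2ri^2$, and $x/\beta_{m(i)}\le2+i^2/(2k)$ for $x\le2ri^2$. So the $i$th term of (25) is at most $18e^2\epsilon^2r^{-2}i^{-4}$ times the density of $\eta_{m(i)}$. If $m(i)=m$, then $i^2>2^{m-1}$, and therefore $\sum_{i:\,m(i)=m}i^{-4}\le C2^{-3m/2}$. For a suitable $C_3$ we conclude that $|\bar\sigma|\le\sum_mp_m\eta_m$ on $[r,R]$.

We have $p\le C/r^2\le1/100$ when $M_0$ is large. The measure $\nu_1=\nu_0+(1-p)\bar\sigma$ is then nonnegative and has no atom at $0$. Its moments of orders $0,\dots,k$ equal those of $\nu_0$. Finally, $1\le\Pi(-a)\le e^{2a/r}$, which gives the bounds on $\nu_1(\{-a\})$ for large $M_0$. ∎

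Suppose now that a polynomial $\Theta$ of degree at most $k$ is positive on $\mathcal Z_1$ and nonpositive on $\mathcal Z_0$. Let $z_j=1+x_j$, and let $\mathbb E_i$ denote expectation when $x_1,\dots,x_d$ are i.i.d. from $\nu_i$. Lemma A.5 gives $\mathbb E_0\Theta(z)=\mathbb E_1\Theta(z)$. We obtain a contradiction by showing that $\mathbb E_0\Theta\le0<\mathbb E_1\Theta$.

**Part (i): $\mathbb E_1\Theta>0$.** Let $F$ be the conditional expectation of $\Theta$ given the indicators $I(x_j=-a)$, and let $f$ be the average of these indicators. Each monomial involves at most $k$ coordinates, so Lemma A.3(a) gives $\mathbb P(F\le\mathbb E_1\Theta)\ge\frac14\,19^{-k}$. By Hoeffding's inequality, $\mathbb P(|f-1/2|>0.05)\le2e^{-d/400}$. The latter probability is smaller for large $M_0$, because $d\ge D^2\ge M_0^2k^2$. Hence some value of the indicators has both $|f-1/2|\le0.05$ and $F\le\mathbb E_1\Theta$.

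Fix such a value. Every $x_j$ that differs from $-a$ is at least $a$, so $\|z\|_1/d\ge1-0.1a$. The bins with $x_j=-a$ then give
$$\big\|z/\|z\|_1-\pi_{\rm unif}\big\|_1\ge2f\Big(1-\frac{1-a}{1-0.1a}\Big)\ge0.81a\ge\epsilon.$$
Also $z\in[1/4,1+R]^d$. Thus $z\in\mathcal Z_1$ with conditional probability one, and $0<F\le\mathbb E_1\Theta$.

**Part (ii): conditional means under $\nu_0$.** Label each coordinate by the component of $\nu_0$ from which it is drawn, and let $Q_m$ be the number of coordinates drawn from $\eta_m$. Call the labels, or their counts, *regular* if
$$Q_m\le\lceil400dp_m\rceil+2k\qquad\text{for all }m.\tag{26}$$
We show that $\mathbb E_0[\Theta\mid\text{labels}]\le0$ for regular labels.

Let $\varphi(x)=(1+x)\log(1+x)$ and $\theta=1/(4\beta_B\ell_1)$. On $[r,R]$ we have $\varphi(x)\le2x\ell_1$, so $\theta\varphi(x)\le x/(2\beta_m)$ for every $m$. Using $e^u\le1+ue^u$,
$$\log\int e^{\theta\varphi}\,d\eta_m\le8\theta\int_0^\infty\varphi(\beta_mu)e^{-u/2}\,du\le C\theta\beta_m\log(1+\beta_m).$$
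By (24), $\log(1+\beta_m)\le\min\{(m+2)\ell_2,\,2\ell_1\}$ and $\sum_m\beta_m\le16kr$. For regular labels, therefore,
$$\sum_mQ_m\beta_m\log(1+\beta_m)\le\frac{CD^2\ell_2}r\sum_m(m+2)2^{-m/2}+Crk^2\ell_1\le\frac{CD^2}\rho.$$
Moreover $\theta D^2/\rho\ge k/32$, again by (24). For a sufficiently large universal $C_0$, Markov's inequality gives
$$\mathbb P(z\notin\mathcal Z_0\mid\text{labels})=\mathbb P\Big(\sum_j\varphi(x_j)>\frac{C_0D^2}\rho\,\Big|\,\text{labels}\Big)\le e^{-(C_0-C)k/32}<e^{-C_2k}.$$
Given the labels, the nonzero $x_j$ have a log-concave joint density. By Lemma A.3(b), some $z\in\mathcal Z_0$ satisfies $\Theta(z)\ge\mathbb E_0[\Theta\mid\text{labels}]$. If all $x_j$ are zero, this holds at $z=(1,\dots,1)$. In both cases the conditional mean is nonpositive.

**Part (iii): $\mathbb E_0\Theta\le0$.** Let $F_m=\mathbb E_0[\Theta\mid Q_0,\dots,Q_m]$ for $-1\le m\le B$, so that $F_{-1}=\mathbb E_0\Theta$. We prove by backward induction that $F_m$ is a polynomial of degree at most $k$ in $Q_0,\dots,Q_m$, and that it is nonpositive at all attainable values obeying the bounds in (26).

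Fix $l\le k$ coordinates and prescribe their labels, with $l_m$ of them drawn from $\eta_m$ and $l_*$ from $\delta_0$. Given all the counts, this event has probability
$$\frac{(d-\sum_mQ_m)_{l_*}\prod_m(Q_m)_{l_m}}{(d)_l}.$$
Applying this to each monomial of $\Theta$ shows that $F_B$ is a polynomial of degree at most $k$. It is nonpositive at regular counts by Part (ii).

Given $Q_0,\dots,Q_{m-1}$, the count $Q_m$ is $\mathrm{Bin}(d',p')$ with
$$d'=d-\sum_{i<m}Q_i,\qquad p'=\frac{p_m}{1-\sum_{i<m}p_i}\le2p_m.$$
Its factorial moments are $(d')_l\,p'^{\,l}$, so $F_{m-1}$ is again a polynomial of degree at most $k$. Lemma A.4, with $y_0=\lceil400dp_m\rceil$, passes the sign condition from $F_m$ to $F_{m-1}$. Thus $F_{-1}\le0$, which contradicts Part (i). ∎

### A.5 Proof of Theorem 3.1

Fix a universal constant $M\ge\max\{M_0,9\}$. If $\rho<M(1+\sqrt{d/L_\alpha})$, then $N_k\le(1+M)N_\infty$, and Lemma A.2 proves the theorem. We therefore assume that
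$$\rho\ge M\big(1+\sqrt{d/L_\alpha}\big).\tag{27}$$
By Lemma A.2, it suffices to prove $n>\rho L_\alpha/(4C_0\epsilon^2)$. Suppose that this fails.

From (27) we get $d\ge M^2k^2$ and $L_\alpha\ge M^2d/\rho^2=M^2k^2\ell_1\ell_2/\epsilon^2$. Since $d=\omega k^2\ell_1/\epsilon^2$ and $\ell_1\le\sqrt d$,
$$\log d\le2\ell_2+4\log(k/\epsilon)\le6k\ell_2/\epsilon^2.$$
Consequently,
$$L_\alpha\ge\frac{M^2}6k\ell_1\log d\ge12k\ell_1\log d.\tag{28}$$
In particular $\alpha\le d^{-3k}$, and the hypothesis on $\zeta$ gives $\zeta\le d^{-3k}$.

Because $U$ has order at most $k$, the mean $\mathbb E_\pi U$ is a polynomial of degree at most $k$ in $\pi$. So
$$\Theta(z)=\|z\|_1^k\,\big(\mathbb E_{z/\|z\|_1}U-t\big)$$
agrees on the positive orthant with a polynomial of degree at most $k$. For $z\in\mathcal Z_0\cup\mathcal Z_1$, every entry of $\pi=z/\|z\|_1$ is at least $1/(4d^2)$. Lemma A.3(a) and $d>72$ give
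$$\min\big\{\mathbb P_\pi(U\ge\mathbb E_\pi U),\ \mathbb P_\pi(U\le\mathbb E_\pi U)\big\}\ge\tfrac14(36d^2)^{-k}>d^{-3k}.\tag{29}$$

If $z\in\mathcal Z_1$, then $\mathbb P_\pi(U\le t)\le\zeta\le d^{-3k}$. By (29) this forces $\mathbb E_\pi U>t$, that is, $\Theta(z)>0$.

Now let $z\in\mathcal Z_0$. Put $\theta=1/\ell_1\le1$, and let $\Lambda=\prod_i(d\pi_{X_i})$ be the likelihood ratio against the null. We have $d\pi_j\le z_j$ and $0\le\theta\log z_j\le1$. Since $e^u\le1+2u$ on $[0,1]$,
$$\mathbb E_{\pi_0}\Lambda^{1+\theta}=\Big\{\sum_j\pi_j(d\pi_j)^\theta\Big\}^n\le\Big\{1+\frac{2\theta}d\sum_jz_j\log z_j\Big\}^n\le e^{\theta L_\alpha/2}.$$
Hölder's inequality and (28) now give
$$\mathbb P_\pi(U>t)\le\big(\mathbb E_{\pi_0}\Lambda^{1+\theta}\big)^{\frac1{1+\theta}}\alpha^{\frac\theta{1+\theta}}\le e^{-L_\alpha/(4\ell_1)}\le d^{-3k}.$$
By (29) this forces $\mathbb E_\pi U\le t$, that is, $\Theta(z)\le0$. The existence of $\Theta$ contradicts Proposition 3.1. ∎

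### A.6 Proof of Theorem 3.2

As in Section A.5, we may assume (27) with $k=2$ and a universal constant $M$ as large as we wish. It suffices to prove $n\ge c\rho_2L_\alpha/\epsilon^2$. By (27), (28) and Lemma A.2,
$$D\ge2M,\qquad L_\alpha\ge\frac{M^2}3\log d,\qquad S\ge cL_\alpha.\tag{30}$$

Let $v_j=A^{1/2}(\mathbf e_j-\pi_{\rm unif})$, so that $\sum_jv_j=0$. After rescaling $t$, the test rejects when $T=\sum_{i\ne i'}v_{X_i}^\top v_{X_{i'}}$ exceeds $t$. Define
$$H=\max_j\|v_j\|_2^2,\qquad m_\pi=\sum_j\pi_jv_j,\qquad\Sigma_\pi=\sum_j\pi_jv_jv_j^\top,\qquad\sigma_\pi=n\|\Sigma_\pi\|_F.$$
Write $\Sigma$ and $\sigma$ for the null values, and let $V=\max\{\sigma,HS\}$. A successful test is not constant, so $V>0$. The covariance of $v_{X_1}$ is at most $\Sigma_\pi$ in the semidefinite order. The variance formula for $U_A$ (Kim, 2018, Lemma A.1) then gives
$$\mathbb E_\pi T=n(n-1)\|m_\pi\|_2^2,\qquad\mathrm{Var}_\pi T\le2\sigma_\pi^2+4\sigma_\pi\mathbb E_\pi T.\tag{31}$$
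If $\max_j\pi_j\le2/d$, then $\Sigma_\pi\preceq2\Sigma$, and so $\sigma_\pi\le2\sigma$.

The alternatives in the proof of Lemma A.2 have entries at most $2/d$. Over these alternatives, the average of $\|m_\pi\|_2^2$ is at most $2\epsilon'^2H/d\le5\epsilon^2H/d$. One of them therefore has $\mathbb E_\pi T\le5V$ and $\mathrm{Var}_\pi T\le48V^2$. The power there is at least $3/4$, so Chebyshev's inequality gives $t\le19V$. Another application of (31) and Chebyshev's inequality shows that, for any probability vector $\pi$,
$$\sigma_\pi\le2V\ \text{ and }\ \mathbb E_\pi T\ge200V\quad\Longrightarrow\quad\mathbb P_\pi(T>t)\ge3/4.\tag{32}$$

**Case (i): $\sigma\le HS$.** Relabel the bins so that $\|v_1\|_2^2=H$. Let $\pi=(1-\tau)\pi_{\rm unif}+\tau\mathbf e_1$ with $\tau=20\epsilon/\sqrt d$. For large $M$, (30) gives $\tau\le1$ and $S\ge400$. Then $\mathbb E_\pi T\ge200HS=200V$ and $\sigma_\pi\le\sigma+20H\sqrt S\le2V$. By (32) and (23),
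$$\frac{L_\alpha}4\le n\,\mathrm{KL}(\pi\|\pi_{\rm unif})\le\frac nd(1+20D)\log(1+20D)\le\frac{CnD\ell_1}d.$$
In view of (11), this is the required bound $n\ge c\rho_2L_\alpha/\epsilon^2$.

**Case (ii): $\sigma>HS$.** We show that this case cannot occur. Let $g$ have independent uniform $\pm1$ coordinates in an orthonormal eigenbasis of $\Sigma$. Put $\tau=20/\sqrt\sigma$ and $\pi_j^g=(1+\tau g^\top v_j)/d$. Call $g$ *good* if $\max_j|\tau g^\top v_j|\le1$. By Hoeffding's inequality and (30), the probability that $g$ is not good is at most $2de^{-S/800}\le1/2$ for large $M$.

For good $g$, the vector $\pi^g$ is a probability vector with entries at most $2/d$. It has $m_{\pi^g}=\tau\Sigma g$, and $\|\Sigma g\|_2=\|\Sigma\|_F$. Hence $\mathbb E_{\pi^g}T\ge200\sigma=200V$, and (32) applies.

Let $\Lambda$ be the likelihood ratio of the mixture over good $g$ against the null, and let $g'$ be an independent copy of $g$. Then
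$$\mathbb E_{\pi_0}\Lambda^2=\mathbb E\big[(1+\tau^2g^\top\Sigma g')^n\mid g,g'\text{ good}\big]\le4\,\mathbb Ee^{n\tau^2g^\top\Sigma g'}\le4e^{\tau^4\sigma^2/2}=4e^{20^4/2}.$$
By Cauchy–Schwarz, $(3/4)^2\le4e^{20^4/2}\alpha$. This contradicts (30) for large $M$. ∎

### A.7 Proof of Corollaries 4.1 and 4.2

The relation $n_k^*\asymp N_k$ follows from Theorems 2.1 and 3.1. Suppose that $\alpha=\zeta$ and $L\le d^{1-\gamma}$. Then $N_\infty\asymp\sqrt{dL}/\epsilon^2$. Since $\ell_2\le\ell_1\le C\log d$, the expression displayed in Corollary 4.1 is at most $CN_k$.

For the reverse bound there are two cases. If $D/k\le\sqrt{d/L}$, then $\rho L\le\sqrt{dL}$, so $N_k\le2N_\infty$. Otherwise $D^2/k^2\ge d^\gamma$, and then $\ell_1\ge\ell_2\ge c_\gamma\log d$ for a constant $c_\gamma>0$ depending only on $\gamma$. This proves Corollary 4.1.

Corollary 4.2 follows from Theorems 2.1 and 3.2, Remark 2.1 and (11). ∎
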